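# Spectral Risk Measures from End-to-End Observations: Minimax Rates for Estimation and Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A traveller makes $n$ trips through a network with $d$ edges and independent edge delays, and observes only the total delay of each trip. We determine, up to constant factors, how accurately the spectral risk measure (SRM) of every route can be estimated, and how close to optimal a recommended route can be. For the mean, the error decays as $n^{-1/2}$. For every other bounded coherent spectrum it decays only logarithmically. With $\kappa=\log n/\log d$ and $d^C\le n\le e^{\sqrt d}$, the minimax rate is $\kappa^{-3/2}$ for delays with finite variance, and this rate is attained on every combinatorial family of routes. On acyclic networks it improves by a factor of exactly $\log\kappa/\log n$ for bounded delays, and by the square root of that factor for sub-Gaussian delays. One scheme attains these rates for all spectra simultaneously. It is also optimal for value-at-risk and in Wasserstein distance.

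## 1 Introduction

A spectral risk measure averages the quantiles $\mathrm V_\beta(X)$, or values-at-risk (VaR), of a loss $X$:

$$\mathrm S(X)=\int_0^1\varphi(\beta)\,\mathrm V_\beta(X)\,d\beta .$$

It is coherent when the spectrum $\varphi$ is a nondecreasing probability density [1]. A constant spectrum gives the mean, and a spectrum proportional to $\mathbb I\{\beta>\alpha\}$ gives conditional value-at-risk (CVaR).

Pandey, Prashanth and Bhat [2] proved concentration bounds for an SRM estimator. They used it to find the least risky of five routes in a road network, treating each route as a separate bandit arm. A network with $d$ edges can have exponentially many routes, however, so most routes are never driven. For the mean this is no obstacle, because linearity carries estimates from a small spanning set of routes to all the others [3]. We ask what remains of this once the traveller is risk-averse.

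Our contributions are as follows. First, we give an adaptive scheme that estimates every SRM of every route from end-to-end delays alone, with no assumption on densities. Second, we prove matching lower bounds for every non-constant bounded spectrum, including CVaR and the exponential spectrum used in [2]. With $\kappa=\log n/\log d$, the minimax errors in the worst case over networks are these.

| Edge delays | Routes | Minimax error |
|---|---|---|
| bounded | paths in an acyclic network | $\kappa^{-3/2}\,\log\kappa/\log n$ |
| sub-Gaussian | paths in an acyclic network | $\kappa^{-3/2}\,(\log\kappa/\log n)^{1/2}$ |
| finite variance | any family of edge sets | $\kappa^{-3/2}$ |

In the last case, for large $d$, accuracy $\epsilon$ costs $d^{\Theta(\epsilon^{-2/3})}$ trips. The corresponding cost is $d^{\Theta(\epsilon^{-1})}$ in Wasserstein distance and $d^{\Theta(\epsilon^{-2})}$ for the level of a VaR. Third, we show that the SRM rates also govern best-route identification and regret. Under finite variance, choosing the routes in advance loses a factor of exactly $\sqrt\kappa$.

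Estimation of the risk of a single distribution has advanced considerably since [2]; see [4, 5] for SRMs and [6] for CVaR. These results need samples from the distribution in question. Combinatorial bandits with CVaR or other distribution-dependent objectives are treated in [7, 8], where the delay of each edge is observed. With only totals observed, sharp results are available for linear objectives [9], and nonlinear rewards are known to be hard against an adversary [10]. Our lower bounds hold with fixed, independent edges. Network tomography uses generating functions and characteristic functions to infer delays from end-to-end data [11, 12]. That work concerns identifiability and estimation on a fixed network. We know of no earlier minimax rates for the problem studied here.

Several of our tools are classical. The spanning sets below are dissociated sets [13], used in the spirit of the spanners of [3]. Lemma 3 is Esseen's argument for the Kolmogorov–Rogozin inequality [14]. The lower bound starts from the fact that a lattice law and a smooth law can have the same characteristic function on an interval [15, Chapters XV and XIX]. It also uses moment matching, as in [16].

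Section 2 sets up the problem. Section 3 treats bounded delays, and Section 4 treats unbounded delays. Section 5 gives the consequences for routing. Section 6 contains the proofs, and Section 7 concludes.

## 2 Preliminaries

Throughout, a spectrum is a nondecreasing function $\varphi:(0,1)\to[0,L]$ with integral one. For integrable $X$, the Rockafellar–Uryasev formula [17] states that

$$\mathrm T_\beta(X):=\int_\beta^1\mathrm V_u(X)\,du=\min_t\big\{(1-\beta)t+\mathbb E(X-t)^+\big\},\tag{1}$$

with the minimum attained at $t=\mathrm V_\beta(X)$. By Fubini's theorem,

$$\mathrm S(X)=\varphi(0+)\,\mathbb EX+\int_{(0,1)}\mathrm T_\beta(X)\,d\varphi(\beta).\tag{2}$$

We compare distributions in three ways.

- $\mathcal W(X,Y)=\int|F_X-F_Y|$ is the Wasserstein distance.
- $\Delta(X,Y)=\sup_t|\mathbb E(X-t)^+-\mathbb E(Y-t)^+|$ is the stop-loss distance.
- $\Lambda_\rho(X,Y)$ is the least $\epsilon\ge0$ with $F_X(x)\le F_Y(x+\rho)+\epsilon$ and $F_Y(x)\le F_X(x+\rho)+\epsilon$ for all $x$. It is the error in the level of a VaR when an error $\rho$ in its value is allowed.

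By (1) and (2), every spectrum satisfies

$$|\mathrm S(X)-\mathrm S(Y)|\le L\,\Delta(X,Y)\le L\,\mathcal W(X,Y).\tag{3}$$

A *network* consists of at most $d$ edges, $d\ge2$, and a known family $\mathcal P$ of edge sets called *routes*. It is *acyclic* if $\mathcal P$ is the set of all source-to-destination paths in a directed acyclic graph. Parallel edges are allowed, and every edge lies on a route.

A *model* assigns independent real random variables $X_e$ to the edges. We write $X_P=\sum_{e\in P}X_e$ and $\chi_P(\xi)=\mathbb Ee^{i\xi X_P}$ for any edge set $P$. Negative values are allowed, as when delays are measured against known nominal times. On each trip the learner chooses a route $P$, possibly using past observations, and sees a fresh copy of $X_P$.

Put $\|X\|_\theta=\sup_{p\ge1}p^{-\theta}(\mathbb E|X|^p)^{1/p}$. This is the essential supremum of $|X|$ for $\theta=0$, and the sub-Gaussian norm for $\theta=1/2$. We make one of the following assumptions.

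**(A$_\theta$)**, $0\le\theta<1$. The network is acyclic, and $\sum_{e\in P}\|X_e\|_\theta\le1$ for every route $P$.

**(A$_1$)** The network is arbitrary, and $\sum_{e\in P}\mathbb E|X_e|\le1$ and $\mathbb EX_P^2\le4$ for every route $P$.

Each (A$_\theta$) implies (A$_1$). For nonnegative delays, the condition in (A$_0$) says exactly that every route has total delay at most one. From now on, "model" means a model satisfying the assumption in force. Define

$$\kappa=\frac{\log n}{\log d},\qquad h_\theta=\frac1\kappa\Big(\frac{\log\kappa}{\log n}\Big)^{1-\theta}.$$

The positive constants $c,C$ may change from line to line. They depend only on $\theta$ in upper bounds, and only on $\theta$ and $\varphi$ in lower bounds.

## 3 Delays with bounded support

### 3.1 Estimation scheme

Since $\chi_P$ is a product over edges, it can be carried from driven routes to other routes by multiplication and division. This fails when factors are close to zero. But a route with many such factors has a widely spread delay, and then high frequencies have little effect on its risk. The scheme repeatedly doubles its frequency band, and keeps only the routes on which higher frequencies still matter.

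We describe the scheme for every $\theta<1$. The bounded case is $\theta=0$. Set

$$k=\lfloor c_0\kappa\rfloor,\quad r=\Big\lceil\frac{k\log d}{\log k}\Big\rceil,\quad \Omega_j=2^jk\,r^{1-\theta},\quad \eta_j=(\sqrt k\,\Omega_j)^{-4},\quad J=\lceil k\log_2d\rceil,$$

$$K=C_1k,\qquad \tau=d^{-C_2k},\qquad T=d^{C_3k}.$$

The large integers $C_1,C_2,C_3$ and then the small constant $c_0$ are fixed in Section 6.2.

**Tests.** To *test* a route, drive it $\lfloor n/T\rfloor$ times. Clip the observations to $[-12/\tau,12/\tau]$, round them toward zero to multiples of $\tau/3$, and form their empirical distribution. A model is *consistent* if, for every test made so far, its law for the tested route is within $\tau$ of that empirical distribution in $\mathcal W$. The rounded data take finitely many values, so all selections below are measurable. If no model is consistent, stop and output any model.

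**Spanning sets.** Let $v_s(P)=(\mathbb I\{A\subseteq P\})_{|A|\le s}$, where $A$ ranges over edge sets. For $\mathcal F\subseteq\mathcal P$, let $\mathcal B(\mathcal F,s)$ be a maximal subfamily of $\mathcal F$ whose vectors $v_s$ satisfy no nontrivial linear relation with coefficients in $\{-1,0,1\}$.

**Fine models.** Let $A$ be a set of edges lying on a common route. By acyclicity, the routes containing $A$ are obtained by freely choosing a path across each of the $|A|+1$ *stretches* before, between and after the edges of $A$. A model is *$A$-fine* if every path across every stretch has $\sum_e\|X_e\|_\theta\le1/K$.

**Round 0.**

(a) Test every route in $\mathcal B(\mathcal P,1)$. Call the models that are now consistent *pilots*.

(b) Consider each set $A$ of at most $2K$ edges on a common route, and each $\xi\in(\eta_0/4)\mathbb Z\cap[-\Omega_0,\Omega_0]$. Look for an $A$-fine pilot whose characteristic functions $\chi^\circ$ satisfy $\max_{Q\supseteq A}|\chi_Q^\circ(\xi)|\ge\eta_0/4$, where $Q$ ranges over routes. If one exists, fix it and test a maximizing route $Q$.

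**Rounds $j=1,\dots,J$.** Let $\mathcal F_0=\mathcal P$, and write

$$q_P(\Omega)=\frac1\Omega\int_0^\Omega|\chi_P(\xi)|\,d\xi .$$

In round $j$, choose a consistent model and use it to compute

$$\mathcal F_j=\big\{P\in\mathcal F_{j-1}:q_P(\Omega_{j-1})\ge2/\sqrt k\big\}.$$

Then test every route in $\mathcal B(\mathcal F_j,128k+1)$.

**Output.** Return any consistent model $(\widehat X_e)$. The SRM estimate for route $P$ is $\mathrm S(\widehat X_P)$.

### 3.2 Concentration bounds

**Theorem 1 (SRM concentration: bounded case).** *Assume (A$_0$), let $n\ge d^C$, and put $h=h_0$. The scheme makes at most $n$ trips. With probability at least $1-e^{-\sqrt n}$, simultaneously for all routes $P$ and all bounded spectra,*

$$|\mathrm S(\widehat X_P)-\mathrm S(X_P)|\le\frac{CLh}{\sqrt\kappa},\qquad \mathcal W(\widehat X_P,X_P)\le Ch,\qquad \Lambda_{n^{-c}}(\widehat X_P,X_P)\le\frac C{\sqrt\kappa}.$$

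*Proof.* See Section 6.2. ∎

**Theorem 2 (Lower bound: bounded case).** *Fix a non-constant spectrum. Let $d\ge C$ and $d^C\le n\le e^{\sqrt d}$, and put $h=h_0$. There is an acyclic network with at most $d$ edges with the following property. Take any adaptive, randomized procedure that makes $n$ trips and outputs numbers $\widehat{\mathrm S}_P$ and laws $\widehat X_P$. Each of the events*

$$\max_P|\widehat{\mathrm S}_P-\mathrm S(X_P)|\ge\frac{ch}{\sqrt\kappa},\qquad \max_P\mathcal W(\widehat X_P,X_P)\ge ch,\qquad \max_P\Lambda_{ch}(\widehat X_P,X_P)\ge\frac c{\sqrt\kappa}$$

*has probability at least $1/3$ under some model satisfying (A$_0$).*

*Proof.* See Section 6.3. ∎

The delays in Theorem 2 can be taken nonnegative. Some upper limit on $n$ is necessary: there are at most $2^d$ routes, and a large enough budget can sample them all.

## 4 Sub-Gaussian and heavy-tailed delays

### 4.1 Estimation scheme

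For $0<\theta<1$ we use the scheme of Section 3.1. For $\theta=1$ we have $\Omega_0=k$, and we replace Round 0 by a single step: test every route in $\mathcal B(\mathcal P,8k+1)$. This version uses no graph structure. It applies equally to simple paths in graphs with cycles, to matchings, and to spanning trees.

### 4.2 Concentration bounds

**Theorem 3 (Matching bounds: unbounded case).** *For every $\theta\in(0,1]$, Theorems 1 and 2 hold with (A$_\theta$) in place of (A$_0$) and with $h=h_\theta$.*

*Proof.* Sections 6.2 and 6.3 cover all $\theta\in[0,1]$. ∎

**Remark.** The tails determine the Wasserstein rate $h_\theta$, but have no effect on the VaR rate $\kappa^{-1/2}$. In every case the SRM rate is the product of the two. The usual reduction of SRM error to Wasserstein error [4] therefore loses a factor $\sqrt\kappa$ in this problem.

## 5 Vehicular traffic routing

The *excess risk* of a route $P$ is $\mathrm S(X_P)-\min_{Q\in\mathcal P}\mathrm S(X_Q)$. The *regret* of $n$ trips is the sum of their excess risks. Minimax values below are taken over procedures and models, on the worst network with at most $d$ edges that the assumption allows.

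**Theorem 4 (Best route and regret).** *Fix $\theta\in[0,1]$ and a non-constant spectrum. Let $d\ge C$ and $d^C\le n\le e^{\sqrt d}$. Under (A$_\theta$), the following hold up to constants depending on $\theta$ and $\varphi$.*

*(i) The minimax expected excess risk of a route recommended after $n$ trips is $h_\theta/\sqrt\kappa$.*

*(ii) The minimax expected regret is $nh_\theta/\sqrt\kappa$.*

*(iii) If $\theta=1$ and the $n$ routes must be chosen before any delay is observed, the value in (i) increases from $\kappa^{-3/2}$ to $\kappa^{-1}$.*

*Proof.* See Section 6.4. ∎

The slow rates need both risk aversion and end-to-end feedback. For the mean, sampling the routes of $\mathcal B(\mathcal P,1)$ gives error $\mathrm{poly}(d)/\sqrt n$, by Lemma 1 below. If bounded edge delays are observed individually, convolving their empirical laws gives error $L\,\mathrm{poly}(d)/\sqrt n$ for every spectrum, by (3).

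## 6 Convergence proofs

### 6.1 Four lemmas

Primes denote quantities in a second model. Write

$$\psi_P(\xi)=\sum_{e\in P}\big(1-|\chi_e(\xi)|^2\big).$$

**Lemma 1.** *Let $\mathcal B=\mathcal B(\mathcal F,s)$. Then $|\mathcal B|\le4(d+1)^{2s}$, and each $P\in\mathcal F$ satisfies $v_s(P)=\sum_{B\in\mathcal B}\sigma_Bv_s(B)$ for some $\sigma_B\in\{-1,0,1\}$.*

*Proof.* The representation follows from maximality. Let $b=|\mathcal B|$, and let $N\le(d+1)^s$ be the dimension of $v_s$. The $2^b$ subset sums are distinct points of $\{0,\dots,b\}^N$. Hence $b\le N\log_2(b+1)\le2N\sqrt b$. ∎

The next lemma handles edges whose characteristic functions are close to zero, without having to locate them.

**Lemma 2 (Transfer).** *Fix $\xi$ and an integer $s\ge1$, and let $\mathcal B=\mathcal B(\mathcal F,4s+1)$. Suppose that $\psi_P(\xi),\psi'_P(\xi)\le s$ for all $P\in\mathcal F$, and that $|\chi_B(\xi)-\chi'_B(\xi)|\le\gamma$ for all $B\in\mathcal B$. Then*

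$$|\chi_P(\xi)-\chi_P'(\xi)|\le8|\mathcal B|e^s\gamma\qquad\text{for all }P\in\mathcal F.$$

*Proof.* Let $H$ be the set of edges with $\min(|\chi_e|^2,|\chi_e'|^2)<1/2$. Every route in $\mathcal F$ has at most $4s$ edges in $H$. Fix $P\in\mathcal F$ and put $A=P\cap H$. For $Q\in\mathcal F$, inclusion–exclusion gives

$$\mathbb I\{Q\cap H=A\}=\sum_{A\subseteq A'\subseteq H,\ |A'|\le4s}(-1)^{|A'\setminus A|}\,\mathbb I\{A'\subseteq Q\}.$$

So for each edge $e$, the function $\mathbb I\{Q\cap H=A\}\,\mathbb I\{e\in Q\}$ is linear in $v_{4s+1}(Q)$ on $\mathcal F$. Apply this linear function to the representation in Lemma 1. With $\mathcal B_A=\{B\in\mathcal B:B\cap H=A\}$, we obtain

$$\mathbb I\{e\in P\}=\sum_{B\in\mathcal B_A}\sigma_B\,\mathbb I\{e\in B\}\qquad\text{for every }e.\tag{4}$$

By symmetry, assume $|\chi_P|\ge|\chi_P'|$. We may also assume $|\chi_P|>4|\mathcal B|e^s\gamma$, since otherwise the claim is immediate. For $B\in\mathcal B_A$, the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ gives

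$$|\chi_B|\ge e^{-s}\prod_{e\in A}|\chi_e|\ge e^{-s}|\chi_P|.$$

Hence $\chi_B'/\chi_B=1+z_B$, where $|z_B|\le y:=e^s\gamma/|\chi_P|\le1/(4|\mathcal B|)$. In particular, no edge of these routes has a vanishing factor in either model. By (4),

$$\chi_P'/\chi_P=\prod_{B\in\mathcal B_A}(1+z_B)^{\sigma_B}.$$

This product has a logarithm of modulus at most $2|\mathcal B|y\le1/2$, so it is within $4|\mathcal B|y$ of one. Multiplying by $|\chi_P|$ finishes the proof. ∎

**Lemma 3.** *For $|\xi|\le2\Omega$, we have $\psi_P(\xi)\le32/q_P(\Omega)^2$.*

*Proof.* Let $\nu$ be the sum over $e\in P$ of the laws of $X_e$ minus an independent copy. Put $V=\int\min(1,\Omega^2x^2)\,d\nu$. Then $\psi_P(\xi)=\int(1-\cos\xi x)\,d\nu\le2V$ for $|\xi|\le2\Omega$. It suffices to prove $q_P(\Omega)\le4/\sqrt V$ when $V>0$.

We have $|\chi_P|\le e^{-\psi_P/2}$. Jensen's inequality for the probability measure $\min(1,\Omega^2x^2)\,d\nu/V$ gives

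$$q_P(\Omega)\le\sup_{a>0}\frac1a\int_0^a\exp\Big(-\frac{V(1-\cos u)}{2\min(1,a^2)}\Big)du .$$

Now use $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$. For $a\le1$, the expression is at most $\pi^{3/2}/(2\sqrt V)$. For $a>1$, cover $[0,a]$ by at most $a/\pi+1$ half-periods. This gives $(1+1/\pi)\pi^{3/2}/(2\sqrt V)\le4/\sqrt V$. ∎

**Lemma 4 (Smoothing).** *Let $\mathbb EX^2,\mathbb EY^2\le4$ and $\Omega\ge1$, and suppose that $|\chi_X-\chi_Y|\le\eta$ on $[-\Omega,\Omega]$. Put $q=q_X(\Omega)+q_Y(\Omega)$, and assume $\gamma:=(\Omega\eta)^{1/3}\le1$. Then*

$$\mathcal W(X,Y)\le C\Big(\frac1\Omega+\gamma\Big),\quad \Delta(X,Y)\le C\Big(\frac q\Omega+\gamma\Big),\quad \Lambda_\rho(X,Y)\le C\big(\min\{q,(\rho\Omega)^{-2}\}+\gamma\big).$$

*Proof.* Let $Z$ be independent of $X$ and $Y$, with density $\zeta(z)\propto(\sin(z/4)/z)^4$. It is symmetric, has finite variance, and its characteristic function vanishes outside $[-1,1]$. Let $p_X,p_Y$ be the densities of $X+Z/\Omega$ and $Y+Z/\Omega$.

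Fourier inversion gives $|p_X-p_Y|\le\gamma^3$. Use this for $|x|\le1/\gamma$, and the second moments elsewhere, to get

$$\int(1+|x|)\,|p_X-p_Y|\,dx\le C\gamma.$$

So the smoothed laws are within $C\gamma$ in $\mathcal W$, $\Delta$ and $\Lambda_0$.

It remains to bound the effect of smoothing. This is at most $C/\Omega$ in $\mathcal W$, and at most $C(\rho\Omega)^{-2}$ in $\Lambda_{\rho/2}$ by Chebyshev's inequality. Since $\zeta\ge c$ on $[-1,1]$, inversion also gives

$$c\,\Omega\,\mathbb P(|X-t|\le1/\Omega)\le p_X(t)\le\Omega q\qquad\text{for all }t.$$

Hence $\mathbb P(|X-t|\le|z|/\Omega)\le C(1+|z|)q$. Averaging over $z=Z$ shows that smoothing changes $F_X$ by at most $Cq$. Finally, by the symmetry of $Z$,

$$\mathbb E(X+Z/\Omega-t)^+-\mathbb E(X-t)^+=\tfrac12\,\mathbb E\big(|Z|/\Omega-|X-t|\big)^+\le Cq/\Omega .$$

The same bounds hold for $Y$. ∎

### 6.2 Proof of Theorem 1 and the upper bounds in Theorem 3

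Since $n\ge d^C$, we may assume that $k$ exceeds any required constant. Then

$$k\le r^2,\qquad k^r\le d^{2k},\qquad \eta_0\ge r^{-16},\qquad \Omega_J/\eta_J\le d^{Ck}.\tag{5}$$

Any two consistent models satisfy $\mathcal W(X_B,X_B')\le2\tau$ on each tested route $B$. Consequently

$$|\chi_B(\xi)-\chi_B'(\xi)|\le2\tau|\xi|.\tag{6}$$

We prove the following deterministic statement for $j=0,\dots,J$.

**(I$_j$)** *After round $j$, any two consistent models satisfy $|\chi_P-\chi_P'|\le\eta_j$ on $[-\Omega_j,\Omega_j]$ for all $P\in\mathcal F_j$.*

For $\theta=1$, we have $\psi_P(\xi)\le2|\xi|\sum_{e\in P}\mathbb E|X_e|\le2k$ on $[-\Omega_0,\Omega_0]$. So (I$_0$) follows from Lemmas 1 and 2 with (5) and (6), for large $C_2$. For $\theta<1$, we need one more lemma.

**Lemma 5 (Extrapolation).** *Let $\theta<1$. Take two pilots, with characteristic functions $\chi$ and $\chi^\circ$. Let $\pi,\pi'$ be paths with the same endpoints, each with $\sum_e\|X_e\|_\theta\le1/K$ in both pilots. If $C_1$ and $C_2$ are large, then*

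$$|\chi_\pi\chi^\circ_{\pi'}-\chi_{\pi'}\chi^\circ_\pi|\le e^{-r}\qquad\text{on }[-\Omega_0,\Omega_0].$$

*Proof.* Put $t_0=r^{1-\theta}$ and $m_P(z)=\mathbb Ee^{zX_P}$, an entire function. If $\|X\|_\theta\le1$, then

$$\mathbb Ee^{3t_0|X|}\le1+\sum_{j\ge1}\big(3e(r/j)^{1-\theta}\big)^j\le e^{Cr}.\tag{7}$$

For $B\in\mathcal B(\mathcal P,1)$, couple $X_B$ and $X_B^\circ$ so that $\mathbb E|X_B-X_B^\circ|\le2\tau$. For $0\le t\le t_0$, the Cauchy–Schwarz inequality and (7) give

$$|m_B(t)-m_B^\circ(t)|\le t_0\,\mathbb E\Big[|X_B-X_B^\circ|\big(e^{t_0|X_B|}+e^{t_0|X^\circ_B|}\big)\Big]\le e^{Cr}\sqrt\tau .$$

Both generating functions are at least $e^{-r}$, by Jensen's inequality. Since $\log m_P(t)$ is additive over edges, Lemma 1 yields

$$|\log m_P(t)-\log m_P^\circ(t)|\le d^2e^{Cr}\sqrt\tau\qquad\text{for every route }P.$$

Extend $\pi$ and $\pi'$ to routes using the same prefix and suffix, and subtract the two differences. The prefix and suffix cancel. With (7), this shows that

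$$\Phi:=m_\pi m^\circ_{\pi'}-m_{\pi'}m_\pi^\circ\quad\text{satisfies}\quad|\Phi|\le d^2e^{Cr}\sqrt\tau\ \text{ on }[0,t_0].$$

Each of the two products in $\Phi$ is the generating function of a variable with $\|\cdot\|_\theta\le2/K$. By Cauchy–Schwarz and (7), $|\Phi^{(r)}(z)|\le(Cr^\theta/K)^r$ for $|\operatorname{Re}z|\le t_0$.

Interpolate $\Phi$ at the nodes $jt_0/r$, $j=1,\dots,r$. Evaluate at $z=i\xi$, where $|\xi|\le\Omega_0=kt_0$. This point is within $2kt_0$ of each node, so the moduli of the Lagrange basis polynomials sum to at most

$$\sum_{j=1}^r\frac{(2kr)^{r-1}}{(j-1)!\,(r-j)!}\le(4ek)^r.$$

The Hermite–Genocchi formula bounds the remainder by $(2kt_0)^r/r!$ times the supremum of $|\Phi^{(r)}|$ on the convex hull of $z$ and the nodes. Hence

$$|\Phi(i\xi)|\le(4ek)^rd^2e^{Cr}\sqrt\tau+(Ck/K)^r.$$

The second term is at most $e^{-r}/2$ for large $C_1$. By (5), so is the first for large $C_2$. ∎

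**Proof of (I$_0$) for $\theta<1$.** Take two consistent models and a route $P$. Both models are pilots. Give edge $e$ the weight $\|X_e\|_\theta+\|X'_e\|_\theta$. Let $H(v)\in[0,2]$ be the largest weight of a path from the source to the vertex $v$.

Let $A$ consist of the edges of $P$ along which $\lfloor KH\rfloor$ increases. Then $|A|\le2K$. Any path across a stretch from $u$ to $v$ has weight at most $H(v)-H(u)<1/K$. So both models are $A$-fine.

The function $\chi_P-\chi_P'$ is 2-Lipschitz. It therefore suffices to bound it by $\eta_0/2$ at each grid point $\xi$ of Round 0(b). This is immediate if $|\chi_P(\xi)|$ and $|\chi'_P(\xi)|$ are both below $\eta_0/4$. Otherwise the scheme found a pilot for $(A,\xi)$ and tested a route $Q\supseteq A$.

Let $\pi_i$ and $\pi_i'$ be the parts of $P$ and $Q$ in the $i$th stretch. The route $Q$ maximizes $|\chi_Q^\circ(\xi)|$, and this maximum is at least $\eta_0/4$. Thus $|\chi^\circ_{\pi_i'}|\ge\eta_0/4$, and $\lambda_i:=\chi^\circ_{\pi_i}/\chi^\circ_{\pi_i'}$ has modulus at most one.

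Lemma 5 gives $|\chi_{\pi_i}-\lambda_i\chi_{\pi_i'}|\le4e^{-r}/\eta_0$. All factors have modulus at most one, so

$$\Big|\chi_P-\chi_Q\prod_i\lambda_i\Big|\le4(2K+1)e^{-r}/\eta_0 .$$

The same bound holds for $\chi'$, with the same $\lambda_i$. Applying (6) to $Q$ and then using (5),

$$|\chi_P-\chi_P'|\le2\tau\Omega_0+8(2K+1)e^{-r}/\eta_0\le\eta_0/2 .$$

**From (I$_{j-1}$) to (I$_j$).** Let $P\in\mathcal F_j$. By (I$_{j-1}$), every consistent model has

$$q_P(\Omega_{j-1})\ge2/\sqrt k-\eta_{j-1}\ge1/\sqrt k.$$

Lemma 3 gives $\psi_P\le32k$ on $[-\Omega_j,\Omega_j]$. Lemmas 1 and 2 with (6) then give $|\chi_P-\chi'_P|\le d^{Ck}\tau\Omega_j$ on that interval. By (5), this is at most $\eta_j$ for large $C_2$.

**The true model is consistent.** The number of tests is at most

$$(J+1)\cdot4(d+1)^{256k+2}+(d+1)^{2K}(8\Omega_0/\eta_0+1),$$

which is at most $T$ for large $C_3$. So the scheme makes at most $n$ trips.

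Clipping and rounding each move a route's law by at most $\tau/3$ in $\mathcal W$. Sampling adds at most $\tau/3$ if the empirical distribution function has uniform error at most $\tau^2/72$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], this fails in a given test with conditional probability at most $2\exp(-2\lfloor n/T\rfloor\tau^4/72^2)$.

Choose $c_0<1$ so that $T\le n^{1/8}$ and $\tau^{-4}\le n^{1/8}$. By a union bound, the true model stays consistent throughout with probability at least $1-e^{-\sqrt n}$.

**Conclusion.** On this event, fix $P$ and let $j$ be the last index with $P\in\mathcal F_j$. Apply Lemma 4 to $X_P$ and $\widehat X_P$, with $\Omega=\Omega_j$ and $\eta=\eta_j$. Here $\gamma\le1/(\sqrt k\,\Omega_0)$.

If $j<J$, then $P\notin\mathcal F_{j+1}$, and (I$_j$) gives $q\le6/\sqrt k$. If $j=J$, then $q\le2$ and $\Omega_J\ge d^k\Omega_0$. In both cases,

$$\Delta\le\frac C{\sqrt k\,\Omega_0},\qquad\mathcal W\le\frac C{\Omega_0},\qquad\Lambda_{d^{-k}}\le\frac C{\sqrt k}.$$

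Finally, $c\kappa\le k\le\kappa$, so $1/\Omega_0\le Ch_\theta$ and $d^{-k}\le n^{-c}$. The SRM bound follows from (3). ∎

### 6.3 Proof of Theorem 2 and the lower bounds in Theorem 3

We hide one route whose edge delays all lie on a lattice. Replacing any of its hidden edges by an ordinary one smooths the total delay and raises its risk. The learner therefore gets essentially no signal from partial progress.

We identify densities with their laws. We write $\|\cdot\|$ for the total variation norm, $\widehat f$ for the characteristic function of $f$, and $N$ for an independent standard normal variable.

Call a probability density $f$ *band-limited* if it has a Gaussian convolution factor and $\widehat f$ vanishes outside $[-2,2]$. Put

$$[f]_u=\sum_{j\in\mathbb Z}f(u+j)\,\delta_{u+j}.$$

By Poisson summation, its Fourier transform is $\sum_l\widehat f(\xi-2\pi l)e^{2\pi ilu}$. The terms of this sum have disjoint supports. So $[f]_u$ is a probability law whose characteristic function agrees with $\widehat f$ near zero. It has the same moments as $f$ up to order $2m$ whenever $f$ has a finite moment of that order. Also, for band-limited $f$ and $g$,

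$$[f]_u*g=f*g,\qquad [f]_u*[g]_v=[f*g]_{u+v},\qquad\int_0^1[f]_u\,du=f.\tag{8}$$

**Lemma 6 (Risk gap).** *Let $\varphi$ be non-constant. Let $f$ be a band-limited density of $U+\sqrt k\,N$, where $\mathbb EU=0$ and $\mathbb EU^2\le Ck$. For large $k$, we have $f\ge c/\sqrt k$ on $[0,2]$, and some $u\in[0,1)$ satisfies*

$$\mathrm S([f]_u)\le\mathrm S(f)-c/\sqrt k .$$

*Proof.* Choose a compact interval $I\subset(0,1)$ with $d\varphi(I)>0$. By Chebyshev's inequality, $|\mathrm V_\beta(f)|\le C\sqrt k$ for $\beta\in I$, and $|U|\le C\sqrt k$ with probability at least $1/2$. The Gaussian factor therefore gives $f\ge c/\sqrt k$ at these quantiles and on $[0,2]$. It also gives $\int|f''|\le2/k$.

Fix $\beta\in(0,1)$ and put $t=\mathrm V_\beta(f)$. For $v\in(0,1)$, let $\ell_v$ be the function minimized in (1) for the law $[f]_{t+v}$. By (8),

$$\int_0^1\ell_v(t)\,dv=\mathrm T_\beta(f).$$

In particular, $\int_0^1\mathrm T_\beta([f]_u)\,du\le\mathrm T_\beta(f)$ for every $\beta$.

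The function $\ell_v$ is affine on $[t+v-1,t+v]$, with slope

$$s(v)=\sum_{j\ge1}f(t+v-j)-\beta .$$

Thus $\min\ell_v\le\ell_v(t)-|s(v)|/4$ for $v\in[1/4,3/4]$. Comparing each $f'(t+v-j)$ with the integral of $f'$ over $[t-j,t-j+1]$ gives

$$|s'(v)-f(t)|\le\int|f''|\le2/k.$$

For $\beta\in I$ and large $k$, it follows that $s'\ge c/\sqrt k$, and so $\int_{1/4}^{3/4}|s|\ge c/\sqrt k$. Hence

$$\int_0^1\mathrm T_\beta([f]_u)\,du\le\mathrm T_\beta(f)-c/\sqrt k\qquad(\beta\in I).$$

All these laws have mean zero. By (2), the average of $\mathrm S([f]_u)$ over $u$ is at most $\mathrm S(f)-c/\sqrt k$. ∎

Band-limited laws cannot have light tails. The next lemma provides bounded substitutes.

**Lemma 7.** *Let $\theta<1$ and $m\ge2$. There is a symmetric band-limited density $b_m$ of a variable $U+N$, with $\mathbb EU^2\le C$, and there are laws $\nu_0,\nu_1$ on $[-Cm,Cm]$, with the following properties.*

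*(a) $\nu_0$ and $\nu_1$ have equal moments up to order $m$, and $\theta$-norm at most $Cm^{1-\theta}$.*

*(b) $\nu_0$ is within $6e^{-2m}$ of $b_m$ in $\|\cdot\|$, and within $Cme^{-2m}$ in $\mathcal W$. The same holds for $\nu_1$ and $[b_m]_0$.*

*Proof.* Put $a_i=\frac12(1-\theta)\,i^{-\theta}m^{\theta-1}$, so that $\sum_{i\le m}a_i\le1/2$. With $\zeta$ as in the proof of Lemma 4, let $U$ have density proportional to

$$\zeta(x)\prod_{i=1}^m\Big(\frac{\sin a_ix}{a_ix}\Big)^2 .$$

Its Fourier transform vanishes outside $[-2,2]$. The product is at most one, and is at least $11/12$ on $[-1,1]$. Hence $\mathbb EU^2\le C$. Keeping only the first $j$ factors shows that $\mathbb EU^{2j}\le Ca_j^{-2j}$ for $j\le m$.

Let $Y$ have law $b_m$ or $[b_m]_0$. These laws share their moments up to order $2m$. Rounding $p$ up to an even integer therefore gives

$$(\mathbb E|Y|^p)^{1/p}\le Cm^{1-\theta}p^\theta\qquad(1\le p\le2m).\tag{9}$$

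Choose $R=Cm$ so that $\mathbb E(2|Y|/R)^{2m}\le e^{-2m}$. Clipping $Y$ to $[-R,R]$ changes its law by at most $2e^{-2m}$ in $\|\cdot\|$, and by at most $Re^{-2m}$ in $\mathcal W$. The clipped variable has $\theta$-norm at most $Cm^{1-\theta}$: use (9) for $p\le2m$ and the bound $R$ for $p>2m$. Call the two clipped laws $\bar\nu_0$ and $\bar\nu_1$.

A polynomial of degree at most $m$ that is bounded by one on $[-R,R]$ is bounded by $(2|x|/R)^m$ outside that interval, by the extremal property of Chebyshev polynomials. Its integrals against the unclipped laws agree. So its integral against $\bar\nu_1-\bar\nu_0$ has modulus at most $4e^{-2m}$.

By the Hahn–Banach and Riesz theorems, some signed measure $\varrho$ on $[-R,R]$ with $\|\varrho\|\le4e^{-2m}$ has the same moments as $\bar\nu_1-\bar\nu_0$ up to order $m$. Its positive and negative parts have a common mass $z\le2e^{-2m}$. Set

$$\nu_0=\frac{\bar\nu_0+\varrho^+}{1+z},\qquad \nu_1=\frac{\bar\nu_1+\varrho^-}{1+z}.$$

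The moments now match, and (b) holds. The correction increases an $L^p$ norm by at most $Rz^{1/p}\le2R\min(1,p/m)\le Cm^{1-\theta}p^\theta$, which gives (a). ∎

**The network.** In this subsection and the next lower bounds, let

$$w=\lfloor\sqrt d\rfloor,\qquad k=\Big\lceil\frac{5\log n}{\log w}\Big\rceil,\qquad m=\Big\lceil\frac{12\log n}{\log k}\Big\rceil,\qquad m'=\lceil2\log n\rceil .$$

The hypotheses ensure that $k$ is large, $\kappa\le k\le C\kappa$, $m\le m'\le m\log k$, and $kw+2\le d$.

The network has one initial edge followed by $k$ stages in series, each with $w$ parallel edges. In the *null model*, every stage edge has law $\nu_0$. In the *planted model* for a route $P^*$, the stage edges of $P^*$ have law $\nu_1$ instead. The laws are chosen as follows.

- For $\theta<1$, take $b=b_m$, and take $\nu_0,\nu_1$ from Lemma 7. Put $g(x)=k^{-1/2}b_{m'}(x/\sqrt k)$. The initial edge has law $[g]_u$ clipped at $\pm C\sqrt k\,m'$. By the argument following (9), clipping changes this law by at most $2n^{-4}$ in $\|\cdot\|$ and $C\sqrt k\,m'n^{-4}$ in $\mathcal W$. The result has $\theta$-norm at most $C\sqrt k\,(m')^{1-\theta}\le Ckm^{1-\theta}$.
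- For $\theta=1$, let $b$ be the density of $Z+N$, with $Z$ as in the proof of Lemma 4. Take $\nu_0=b$, $\nu_1=[b]_0$ and $g(x)=k^{-1/2}b(x/\sqrt k)$. The initial edge has law $[g]_u$.

In both cases, $u$ is given by Lemma 6 for $f=g*b^{*k}$.

Dividing all delays by $D=Ckm^{1-\theta}$ makes every model satisfy (A$_\theta$), and $1/D\ge ch_\theta$. For $\theta=0$, we may first add to each delay the radius of its support interval. This makes the delays nonnegative, shifts all routes equally, and at most doubles $D$. We work in the original units until the last step.

**Separation.** Suppose first that the edge laws were exactly $[g]_u$, $b$ and $[b]_0$. By (8), the planted route would have law $[f]_u$. Every other route, and every route in the null model, would have law $f$. These two laws satisfy

$$\mathrm S(f)-\mathrm S([f]_u)\ge\frac c{\sqrt k},\qquad \mathcal W(f,[f]_u)\ge c,\qquad \Lambda_{1/8}(f,[f]_u)\ge\frac c{\sqrt k}.\tag{10}$$

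The first inequality is Lemma 6. For the second, $f$ is uniform modulo one, so its mean distance from $u+\mathbb Z$ is $1/4$. For the third, $[f]_u$ has no mass in $(u,u+1)$, whereas $f$ has mass at least $c/\sqrt k$ in the middle half of that interval.

The actual route laws differ from these ideal laws by at most $Ckm'e^{-2m}$, in both $\|\cdot\|$ and $\mathcal W$. This is $o(k^{-1/2})$, because $k,m'\le C\log n$ and $m\ge c\log n/\log\log n$. By (3), the separations (10) persist for the actual laws.

**Indistinguishability.** Call a route *far* if it shares at most $k/2$ stage edges with $P^*$. We claim that the law of a far route in the planted model is within $n^{-2}$ of its null law in $\|\cdot\|$. For $\theta=1$ the laws are equal, by (8).

Let $\theta<1$. Put $l=\lceil k/2\rceil$ and $\mu=\nu_0-b$, so that $\|\mu\|\le e^{-m}$. We have

$$\nu_0^{*l}=\mu^{*l}+b*\sum_{i=0}^{l-1}\nu_0^{*(l-1-i)}*\mu^{*i},$$

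and the sum has norm at most two. Since $[g]_u*b=g*b$,

$$\big\|[g]_u*\nu_0^{*l}*(\nu_1-\nu_0)\big\|\le2e^{-ml}+2\,\|g*(\nu_1-\nu_0)\|.\tag{11}$$

The transform $\widehat g$ vanishes outside $[-2/\sqrt k,2/\sqrt k]$. Bernstein's inequality for functions of exponential type therefore gives $\int|g^{(m)}|\le(2/\sqrt k)^m$. Expand $g(\cdot-y)$ in $y$ by Taylor's formula. The matching moments cancel the polynomial part, leaving

$$\|g*(\nu_1-\nu_0)\|\le2\,\frac{(Cm)^m}{m!}\Big(\frac2{\sqrt k}\Big)^m\le2k^{-m/4}.$$

So the right side of (11) is at most $6k^{-m/4}\le6n^{-3}$.

A far route has at least $l$ edges with law $\nu_0$. Unclip its initial edge, replace its planted edges one at a time using (11), and clip again. The total change is at most $3kn^{-3}+4n^{-4}\le n^{-2}$. This proves the claim.

**Coupling.** Choose $P^*$ uniformly at random. A fixed route fails to be far with probability at most

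$$2^kw^{-k/2}\le w^{-k/4}\le n^{-5/4}.$$

A run of the procedure in the null model is independent of $P^*$. With probability at least $9/10$, its $n$ routes are all far, and so is any one route that it recommends. By the claim, we can couple the planted run to the null run trip by trip, at a further cost of at most $1/n$. Averaging over $P^*$ gives the following.

**(C)** *For some fixed $P^*$, with probability at least $4/5$, the null and planted runs coincide and neither drive nor recommend $P^*$.*

Now divide the delays by $D$. By (10), for small $c$, no estimate for $P^*$ can meet a given one of the three accuracies in Theorem 2 under both models. For $\Lambda$, this uses $\Lambda_{2\rho}(X,X'')\le\Lambda_\rho(X,X')+\Lambda_\rho(X',X'')$. By (C), the two success probabilities sum to at most $6/5$. So one of the failure probabilities is at least $2/5$. ∎

### 6.4 Proof of Theorem 4

*Parts (i) and (ii).* Excess risks are at most $2L$. For the upper bound in (i), recommend a route minimizing $\mathrm S(\widehat X_P)$, and apply Theorem 1 or 3. For (ii), run the scheme with budget $\lfloor\sqrt n\rfloor$ and then always drive its recommendation. The smaller budget changes $h_\theta/\sqrt\kappa$ by only a constant factor, and the cost $2L\sqrt n$ of exploration is of lower order.

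For the lower bounds, use the planted model in (C). By (10), every route other than $P^*$ has excess risk at least $ch_\theta/\sqrt\kappa$. With probability at least $4/5$, the procedure neither drives nor recommends $P^*$.

*Part (iii).* For $\theta=1$, Round 0 is fixed in advance. By (I$_0$), Lemma 4 and (3), it already gives excess risk at most $CL/\kappa$.

For the lower bound, take $b$, $k$ and $w$ from the case $\theta=1$ of Section 6.3. Lemma 6 supplies a constant $k_1$ and a shift $u$ such that $f_1=b^{*k_1}$ satisfies $\mathrm S(f_1)-\mathrm S([f_1]_u)\ge c$.

Use $k$ stages of $w$ parallel edges. In each stage, one uniformly chosen edge has delay zero and the others have law $b$. Append two parallel edges with laws $f_1$ and $[f_1]_u$, in random order.

By (8), a route that misses $j\ge1$ of the zero edges has law $f_1*b^{*j}$, whichever final edge it uses. Its risk is at least $\mathrm S(f_1)$, by Jensen's inequality in (1) and by (2). So every route but one has excess risk at least $c$.

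A design fixed in advance contains a route through all the zero edges with probability at most $nw^{-k}\le1/10$. Otherwise its observations are independent of the order of the final edges, and its recommendation is wrong with conditional probability at least $1/2$. Dividing the delays by $Ck$ gives (A$_1$) and an expected excess risk of at least $c/\kappa$. ∎

## 7 Conclusions

We determined the minimax rates for estimating and minimizing a spectral risk measure over the routes of a network from end-to-end delays. Every non-constant bounded spectrum has the same logarithmic rate, and its exponent depends on the tails of the delays.

The results concern the number of trips. The scheme searches over consistent models, and we make no claim about its running time. An efficient implementation remains open. So do the exact rates for light-tailed delays on arbitrary families of routes, and for unbounded delays that are constrained to be nonnegative.
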